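\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{From two-temperature Langevin dynamics to gradient descent:\\ a maximum principle approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an underdamped Langevin equation in which a feedback friction maintains a target temperature far below the simulation temperature. Breiten, Hartmann, Neureither and Sharma [arXiv:2103.05096] showed that, if the simulation temperature is fixed and the temperature ratio $\eps$ goes to zero, the position converges to a gradient flow, uniformly on bounded time intervals, both almost surely and in mean square with rate $\sqrt{\eps}$. We give a short proof of this theorem. It consists in integrating the equation once and evaluating it at a time at which the error is largest, where the inertial term has a sign and can be dropped. Both assertions then follow from a single pathwise inequality, without variation of constants, velocity estimates or stochastic integrals. The same argument gives Nelson's overdamped limit at fixed target temperature.
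\end{abstract}

\section{Introduction}

Langevin dynamics is used both to sample Gibbs distributions and to search for the minima of non-convex functions, and in either role it becomes slow at low temperature. One response is to run the dynamics with strong noise and to remove the excess energy by a feedback friction \cite{CGP}. Breiten, Hartmann, Neureither and Sharma \cite{BHNS} determined what this scheme does when its two temperatures are far apart. Their main result \cite[Thm.~1]{BHNS} is that, at fixed simulation temperature, the rescaled position follows a deterministic gradient flow, with an error of the order of the square root of the temperature ratio.

Results of this kind belong to the theory of the Smoluchowski--Kramers approximation; see \cite{Nelson,Freidlin} for constant friction and \cite{HMVW} for state-dependent friction. The customary proof solves the velocity equation by variation of constants and estimates the resulting convolutions, e.g.~\cite[Prop.~2.14]{LRS} or \cite[Sec.~2]{BW}. Cerrai and Freidlin \cite[Thm.~3.3]{CF} follow this route for the very scaling considered here, with scalar state-dependent friction, and obtain convergence in mean. A recent alternative due to Blassel \cite{Blassel} derives the overdamped limit with variable coefficients from hypocoercivity, assuming a Poincar\'e inequality and an initial law with a density. The proof closest to our subject is that of \cite[App.~B]{BHNS}, which adapts \cite{LRS}. It integrates the formula for the velocity, interchanges a deterministic and a stochastic double integral, and splits the error into four terms. These are bounded by means of matrix exponentials and an integration by parts, and the mean square bound takes a second round of estimates.

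In this paper, we do not solve for the velocity at all. We start from the once-integrated equation of motion, which is classical (cf.~\cite[Ch.~10]{Nelson}) and serves in \cite[Sec.~3]{BHNS} as a formal motivation. The obstacle to making that motivation rigorous is an inertial term. Our observation is that this term need not be shown to be small: written in terms of the error, it has a favourable sign whenever the error is at a running maximum. Arguing at a maximum is the standard way to obtain parameter-uniform stability in singular perturbation theory (e.g.~\cite{DMS}), and we claim no novelty for that device. What we add is its application to the integrated Langevin equation, which we have not seen elsewhere. Apart from the existence of solutions, the proof uses only Gronwall's inequality and Doob's inequality for Brownian motion.

The paper is organised as follows. Section \ref{sec:model} contains the model, its integrated form (\ref{integrated}) and the maximum principle, Lemma \ref{lem:max}. The limit theorems are stated in Section \ref{sec:limits}, their sharpness is examined in Section \ref{sec:sharp}, and Section \ref{sec:discussion} is a brief discussion. The theorems are deduced from the lemma in the appendix. The complete proof of the main theorem consists of (\ref{integrated}), Lemma \ref{lem:max} and Appendix \ref{app:gradient}.

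\section{Two-temperature Langevin dynamics}\label{sec:model}

Let $1/\bar\beta$ be the simulation temperature, $1/\beta$ the target temperature and $\eps=\bar\beta/\beta\in(0,1]$. On the time scale $1/\eps$, the controlled dynamics of \cite{BHNS} on $\R^n\times\R^n$ reads
\begin{equation}\label{langevin}
\begin{aligned}
\eps\,dX_t &= Y_t\,dt\,, & X_0&=x_0\,,\\
\eps\,dY_t &= -\frac{1}{\eps}\gamma Y_t\,dt-\nabla V(X_t)\,dt+dw_t\,, & Y_0&=y_0\,.
\end{aligned}
\end{equation}
Here $x_0,y_0\in\R^n$ are fixed, $\nabla V$ is Lipschitz continuous with constant $L_V$, and $\gamma\in\R^{n\times n}$ is symmetric with smallest eigenvalue $\lambda>0$. In terms of a standard Brownian motion $W$ in $\R^n$ and constant matrices $\sigma,\varsigma\in\R^{n\times n}$, the noise is
\[
w=\sqrt{\eps}\,\sigma W\quad\text{if $\bar\beta$ is fixed}\,,\qquad w=\varsigma W\quad\text{if $\beta$ is fixed}\,.
\]
These two cases are equations (14) and (18) of \cite{BHNS}, multiplied by $\eps$. The fluctuation-dissipation relations $2\gamma=\bar\beta\sigma\sigma^\top=\beta\varsigma\varsigma^\top$ will not be needed.

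We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|_F$ for the Frobenius norm. Given $T>0$, we set
\begin{equation}\label{K}
\|z\|=\sup_{0\le t\le T}|z_t|\,,\qquad K=\frac{1}{\lambda}e^{L_VT/\lambda}\,.
\end{equation}

Since the noise is additive, (\ref{langevin}) is an ordinary differential equation for $(X,\eps Y-w)$ whose right-hand side is globally Lipschitz in the state. It therefore has a unique solution for every continuous path of $W$ and every $\eps$, and we always work with this version of the strong solution. The position is continuously differentiable, with $Y=\eps\dot X$. Integrating the second line of (\ref{langevin}) thus gives
\begin{equation}\label{integrated}
\eps^2\dot X_t+\gamma(X_t-x_0)=\eps y_0+w_t-\int_0^t\nabla V(X_r)\,dr\,.
\end{equation}

\subsection{A maximum principle}

Recall Gronwall's inequality: if $u$ is continuous and $u_t\le a+b\int_0^tu_r\,dr$ on $[0,T]$ with $a,b\ge0$, then $u_t\le ae^{bt}$. The next lemma says that an inertial term like the one in (\ref{integrated}) does not affect this bound.

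\begin{lem}\label{lem:max}
Let $a\ge0$ and let $z\in C^1([0,T],\R^n)$ satisfy $z_0=0$ and
\[
|\eps^2\dot z_t+\gamma z_t|\le a+L_V\int_0^t|z_r|\,dr\,,\qquad 0\le t\le T\,.
\]
Then $\|z\|\le Ka$.
\end{lem}

\begin{proof}
Fix $t$, and let $s$ be a point at which $|z|$ attains its maximum over $[0,t]$. If $z_s\neq0$, then $s>0$, and the left derivative $2z_s\cdot\dot z_s$ of $|z|^2$ at $s$ is nonnegative. Hence
\[
\lambda|z_s|^2\le z_s\cdot(\eps^2\dot z_s+\gamma z_s)\le|z_s|\Bigl(a+L_V\int_0^t|z_r|\,dr\Bigr)\,.
\]
It follows that $\lambda|z_t|\le\lambda|z_s|\le a+L_V\int_0^t|z_r|\,dr$, which is also true if $z_s=0$. Now apply Gronwall's inequality.
\end{proof}

\section{Limits of widely separated temperatures}\label{sec:limits}

We now send $\eps\to0$. The limit depends on whether the noise survives in (\ref{integrated}), that is, on which of the two temperatures is kept constant.

\subsection*{Constant simulation temperature}

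Let $w=\sqrt\eps\,\sigma W$. Putting $\eps=0$ in (\ref{integrated}) leaves
\begin{equation}\label{flow}
\gamma(x_t-x_0)=-\int_0^t\nabla V(x_r)\,dr\,,
\end{equation}
which is the gradient flow $\dot x=-\gamma^{-1}\nabla V(x)$ started at $x_0$. Its solution is continuously differentiable, so that
\[
c_0=|y_0|+\|\dot x\|
\]
is a finite deterministic number that does not depend on $\eps$. The following is \cite[Thm.~1]{BHNS}, with explicit constants.

\begin{thm}[Gradient flow limit]\label{thm:gradient}
Let $\nabla V$ be Lipschitz continuous with constant $L_V$, let $X=X^\eps$ solve (\ref{langevin}) with $w=\sqrt\eps\,\sigma W$, and let $x$ solve (\ref{flow}). For every $T>0$, every continuous path of $W$ and every $\eps\in(0,1]$,
\begin{equation}\label{pathwise}
\sup_{0\le t\le T}|X_t-x_t|\le K\bigl(\sqrt\eps\,\|\sigma W\|+\eps c_0\bigr)\,.
\end{equation}
In particular, the left-hand side tends to zero almost surely as $\eps\to0$. Furthermore,
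\begin{equation}\label{meansquare}
\sqrt{\bE\Bigl[\sup_{0\le t\le T}|X_t-x_t|^2\Bigr]}\le K\bigl(2\sqrt T\,|\sigma|_F+\sqrt\eps\,c_0\bigr)\sqrt\eps\le C\sqrt\eps\,,
\end{equation}
where $C=K(2\sqrt T\,|\sigma|_F+c_0)$ is independent of $\eps$.
\end{thm}

The proof is one application of Lemma \ref{lem:max}; see Appendix \ref{app:gradient}.

\begin{rem}\label{rem:constant}
In \cite{BHNS} the constant is written as $C(T,L_V,\gamma,\sigma,n)$, the initial data being fixed. The constant obtained in the proof there contains $|y_0|$ and $\|\nabla V(x)\|=\|\gamma\dot x\|$, so it depends on the data in the same way as ours. Section \ref{sec:linear} shows that this is unavoidable in a bound for all $\eps\in(0,1]$. As soon as $\eps c_0^2\le1$, however, (\ref{meansquare}) gives the constant $K(2\sqrt T\,|\sigma|_F+1)$, which depends on $T,L_V,\gamma,\sigma$ alone.
\end{rem}

\subsection*{Constant target temperature}

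Let $w=\varsigma W$. This time, putting $\eps=0$ in (\ref{integrated}) leaves the overdamped Langevin equation
\begin{equation}\label{overdamped}
\gamma(\bar X_t-x_0)=\varsigma W_t-\int_0^t\nabla V(\bar X_r)\,dr\,.
\end{equation}
The corresponding limit theorem is Nelson's \cite[Thm.~10.1]{Nelson}, and it is quoted without proof as \cite[Thm.~2]{BHNS}.

\begin{thm}[Overdamped limit]\label{thm:overdamped}
Let $\nabla V$ be Lipschitz continuous, let $X=X^\eps$ solve (\ref{langevin}) with $w=\varsigma W$, and let $\bar X$ solve (\ref{overdamped}). For every $T>0$ and every continuous path of $W$, hence almost surely,
\[
\lim_{\eps\to0}\sup_{0\le t\le T}|X_t-\bar X_t|=0\,.
\]
\end{thm}

This result is not used in the proof of Theorem \ref{thm:gradient}. We include it because it also follows from Lemma \ref{lem:max}, as shown in Appendix \ref{app:overdamped}.

\section{Sharpness of the error bound}\label{sec:sharp}

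We check two features of Theorem \ref{thm:gradient}: the presence of the initial data in the constant, and the exponent of $\eps$.

\subsection{A linear example}\label{sec:linear}

Take $V(x)=|x|^2/2$ and fix $\eps$. By linearity, $X-x=\xi+\eta$, where $\xi$ is the error for zero initial data and $\eta$ is the error for zero noise. The path $\eta$ is deterministic and linear in $(x_0,y_0)$, and
\[
\dot\eta_0=\eps^{-1}y_0+\gamma^{-1}x_0\,.
\]
If exactly one of $x_0,y_0$ is nonzero, then $\|\eta\|>0$. For the initial data $(kx_0,ky_0)$ the error is at least $k\|\eta\|-\|\xi\|$, so its mean square is unbounded as $k\to\infty$. Hence a constant valid for all $\eps\in(0,1]$ has to depend on both $x_0$ and $y_0$.

\subsection{Optimal rate}

Now let $V$ be as in Theorem \ref{thm:gradient}, and let $\sigma\ne0$. Integrating the error equation (\ref{error}) below over $[0,T]$ shows that
\[
\sqrt\eps\,\Bigl|\int_0^T\sigma W_t\,dt\Bigr|\le\Bigl(\eps^2+|\gamma|T+\frac12L_VT^2\Bigr)\|X-x\|+\eps c_0T\,.
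\]
The integral on the left is a Gaussian vector with covariance $T^3\sigma\sigma^\top/3\neq0$. Consequently $\liminf_{\eps\to0}\eps^{-1/2}\|X-x\|>0$ almost surely. The rate $\sqrt\eps$ is therefore exact pathwise and, by Fatou's lemma, in mean square.

\section{Discussion}\label{sec:discussion}

We have derived both limits of the two-temperature Langevin dynamics from one deterministic lemma. Because the bound (\ref{pathwise}) is affine in $\|\sigma W\|$, almost sure convergence and the mean square rate are read off from the same inequality, as is the rate $\sqrt\eps$ for any other moment.

This also avoids a delicate step. In \cite[App.~B]{BHNS}, Doob's inequality is invoked for the process $\int_0^t\gamma^{-1}(I_n-e^{-(t-r)\gamma/\eps^2})\sigma\,dW_r$, whose integrand depends on $t$ and which is not a martingale; see \cite{Blassel} for a similar observation about other proofs. The step can be repaired with the pathwise estimate in that appendix. In our proof the only martingale is $\sigma W$ itself.

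The argument uses neither the gradient structure of the force nor the symmetry of $\gamma$, only a Lipschitz bound and the inequality $v\cdot\gamma v\ge\lambda|v|^2$. It does rely on constant friction and additive noise, which are what make (\ref{integrated}) available. It is thus no substitute for the methods of \cite{Blassel,BW,CF,HMVW} when the coefficients depend on the state.

\appendix

\section{Proof of Theorem \ref{thm:gradient}}\label{app:gradient}

The error $z=X-x$ is continuously differentiable and $z_0=0$. Subtracting (\ref{flow}) from (\ref{integrated}) and writing $\dot X=\dot z+\dot x$, we find
\begin{equation}\label{error}
\eps^2\dot z_t+\gamma z_t=\sqrt\eps\,\sigma W_t+\eps y_0-\eps^2\dot x_t-\int_0^t\bigl(\nabla V(X_r)-\nabla V(x_r)\bigr)dr\,.
\end{equation}
Since $\nabla V$ is Lipschitz and $\eps\le1$, Lemma \ref{lem:max} applies with $a=\sqrt\eps\,\|\sigma W\|+\eps c_0$. This is (\ref{pathwise}), and almost sure convergence follows because $\|\sigma W\|$ is finite and independent of $\eps$. To obtain (\ref{meansquare}), take $L^2$ norms in (\ref{pathwise}) and use Doob's maximal inequality,
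\[
\bE\bigl[\|\sigma W\|^2\bigr]\le4\,\bE\bigl[|\sigma W_T|^2\bigr]=4T|\sigma|_F^2\,.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:overdamped}}\label{app:overdamped}

Fix a continuous path of $W$ and $\delta>0$. Since $\bar X$ is continuous, there is a path $\varphi\in C^1([0,T],\R^n)$, independent of $\eps$, with $\varphi_0=x_0$ and $\|\bar X-\varphi\|\le\delta$. Subtracting (\ref{overdamped}) from (\ref{integrated}), we see that $z=X-\varphi$ satisfies $z_0=0$ and
\[
\eps^2\dot z_t+\gamma z_t=\eps y_0-\eps^2\dot\varphi_t+\gamma(\bar X_t-\varphi_t)-\int_0^t\bigl(\nabla V(X_r)-\nabla V(\bar X_r)\bigr)dr\,.
\]
As $|X_r-\bar X_r|\le|z_r|+\delta$, Lemma \ref{lem:max} applies with $a=\eps|y_0|+\eps^2\|\dot\varphi\|+(|\gamma|+L_VT)\delta$. Therefore
\[
\limsup_{\eps\to0}\|X-\bar X\|\le\delta+K(|\gamma|+L_VT)\delta\,,
\]
and $\delta$ was arbitrary. \qed

\end{document}
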